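# Stops of time-optimal trajectories on Carnot groups with control in a half-disc

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-optimal problem with control in a half-disc is considered on free Carnot groups with two generators. On the group of motions of the plane this control set describes a car without reverse gear, whose optimal trajectories are known to stop and turn only at their endpoints. The range of validity of this property is studied. In step 2 there are no interior stops. In steps 3 and 4 they occur, but an optimal trajectory has at most 16 of them. In step 5 there is no uniform bound, even for short trajectories. The same holds for every bracket-generating system that is free up to step 5 at the initial point. In each step $s\ge6$ there is a point whose only optimal trajectory stops infinitely many times. Whether this can happen in step 5 is left open.

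Bibliography: 16 titles.

## 1. Introduction

In 2018 R. Duits, S. Meesters, J.-M. Mirebeau and J. Portegies [1] proposed tracking blood vessels in images with a car that has no reverse gear but can turn on the spot. The time-optimal problem for this car has the form

$$\dot q=u_1X_1(q)+u_2X_2(q),\qquad u_1\ge0,\quad u_1^2+u_2^2\le1,\qquad T\to\min,\tag{1.1}$$

where the fields $X_1$ and $X_2$ on $\mathrm{SE}(2)$ generate forward motion and rotation. A. P. Mashtakov [2] integrated its extremals and showed that no optimal trajectory is strictly abnormal. He also proved, following [1], that an optimal trajectory can have $u_1\equiv0$ only on an initial and a final interval [2, Theorem 4]. We call a maximal interval on which $u_1\equiv0$ a *stop*.

In [2] the problem is put forward as a model for systems whose control set has zero on its boundary, where convex trigonometry [3] does not apply directly. This raises the question of how much of the description of stops is due to the half-disc itself. We keep the half-disc and vary the fields. The basic test cases are Carnot groups, which are the local models of bracket-generating systems at regular points.

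For control sets with zero in the interior the following is known.

- For the disc, optimal trajectories have no corners (E. Hakavuori and E. Le Donne [4]).
- For the square, the number of switchings of optimal bang-bang controls is bounded on the Heisenberg group [5] and on the Cartan group [6], which have steps 2 and 3.
- There is a left-invariant sub-Finsler structure on a Carnot group of step 5 whose shortest paths can switch infinitely often (L. V. Lokutsievskiy and M. I. Zelikin [7]).

Let $N(s)$ be the supremum of the number of interior stops of optimal trajectories of (1.1) on the free Carnot group of step $s$. We prove that

$$N(2)=0,\qquad 1\le N(3)\le4,\qquad 1\le N(4)\le16,\qquad N(s)=\infty\quad(s\ge5).$$

Thus the conclusion of [2] about stops holds literally only in step 2, and a uniform bound survives exactly up to step 4. The failure in step 5 passes to completely controllable systems on motion groups $\mathrm{SE}(d)$ of large dimension. For $s\ge6$ a single optimal trajectory can have infinitely many stops, although a normal extremal never does.

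Three ideas are borrowed. Bounding switchings through the index of a second variation goes back to A. A. Agrachev and R. V. Gamkrelidze [8]. The example in step 5 adapts the classical sawtooth of Bolza and Young, in the penalized form studied by S. Müller [9]. The example in step 6 is modelled on Fuller's problem [10, 11]. Fuller's integral itself has order 7 in our setting, and a cancellation (Lemma 6.1) lowers the required step to 6.

The paper is organized as follows. Section 2 states the problem, and Section 3 applies the Pontryagin maximum principle (PMP). Section 4 treats steps at most 4. Sections 5 and 6 contain the examples in steps 5 and 6. The conclusion lists the results.

## 2. Statement of the problem

Let $G_s$, $s\ge2$, be the simply connected Lie group whose Lie algebra is free nilpotent of step $s$ with generators $X_1,X_2$. We consider (1.1) on $G_s$ with measurable controls, starting at the identity. By Filippov's theorem [12], every attainable point is reached by an optimal trajectory.

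A control defines the plane curve $\gamma=(x,y)$ with $\dot\gamma=u$, $\gamma(0)=0$. Its coordinate $x$ is nondecreasing. Along an optimal trajectory $|u|=1$, so $T$ is the Euclidean length of $\gamma$.

**Definition.** A *stop* is a maximal nondegenerate time interval on which $x$ is constant. It is *interior* if it is contained in $(0,T)$.

During a stop only the net displacement along $X_2$ matters. Hence on an optimal trajectory a stop is a vertical segment of $\gamma$, traversed once. Different stops have different abscissae.

Put
$$w(t)=\int_0^t y\,dx,\qquad v(t)=\int_0^t w\,dx,$$
and give $x,y,w,v$ the weights $1,1,2,3$. We use two standard facts.

**(A)** The point $q(T)\in G_s$ determines the iterated integrals of $u$ of order at most $s$ [13]. A product of iterated integrals is a linear combination of iterated integrals of the total order. Therefore, if a polynomial $P(x,y,w,v)$ has weight at most $s-1$, then $\int_0^TP\,dx$ is a polynomial function of $q(T)$.

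**(B)** For $s=2,3,4$, the functions $x$, $y$ and the *moments* $\int x^iy^j\,dx$ with $j\ge1$, $i+j\le s-1$ are global coordinates on $G_s$. The number $m$ of moments is $1,3,6$, respectively.

**Remark 1.** Given two left-invariant fields on a nilpotent Lie group $G$ of step at most $s$, there is a homomorphism $G_s\to G$ taking $X_1,X_2$ to them. A control that is optimal on $G$ is therefore optimal on $G_s$. So upper bounds pass from $G_s$ to all such groups, and examples pass from $G_s$ to all higher steps.

## 3. Pontryagin maximum principle

Let $\lambda(t)\ne0$ be the covector given by the PMP [12]. Put $h_i=\langle\lambda,X_i\rangle$ and $h_1^+=\max(h_1,0)$. As in [2], the maximized Hamiltonian is
$$H=\sqrt{(h_1^+)^2+h_2^2},$$
and we may assume that $H\equiv0$ or $H\equiv1$.

For $s\le4$ use the coordinates (B). The momenta conjugate to the moments are constant, so $h_1=p_x-P(x,y)$ and $h_2=p_y$. Here $P$ is a fixed linear combination of the monomials in (B). The Hamiltonian system gives

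$$\dot h_1=-u_2\,Q(\gamma),\qquad \dot h_2=u_1\,Q(\gamma),\qquad Q=P_y,\quad\deg Q\le s-2.\tag{3.1}$$

On a stop with abscissa $c$, the function $h_1$ is thus a polynomial in $y$ of degree at most 3, and
$$\frac{dh_1}{dy}=-Q(c,y).\tag{3.2}$$

### 3.1. Abnormal case $H=0$

Here $h_2=0$, $h_1\le0$ and $u_1h_1=0$. Let $s\le4$. If $Q\equiv0$, then $h_1$ is a nonzero constant, so $u_1\equiv0$ and there is no interior stop.

Let $Q\not\equiv0$. By (3.1), $h_1=Q(\gamma)=0$ at almost every time at which $u_1>0$. By continuity these equalities hold at both ends of an interior stop. The polynomial $h_1$ in (3.2) then has two double roots and vanishes identically. Hence $x-c$ divides $Q$. We obtain the following statement.

**Proposition 1.** *For $s\le4$, an abnormal optimal trajectory has at most $s-2$ interior stops.*

### 3.2. Normal case $H=1$

Here $u=(h_1^+,h_2)$, so the control is Lipschitz. The covector satisfies the locally Lipschitz equation $\dot\lambda=h_1^+\vec h_1+h_2\vec h_2$.

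Suppose that $h_1(\lambda(t_0))=0$. Let $\lambda^0$ be the solution of the analytic equation $\dot\lambda=h_2\vec h_2$ with the same value at $t_0$. If $h_1(\lambda^0)\equiv0$, then $\lambda=\lambda^0$ by uniqueness. Otherwise $h_1(\lambda^0(t))\sim c(t-t_0)^k$ with $c\ne0$, and in a chart
$$|\dot\lambda-\dot\lambda^0|\le C|\lambda-\lambda^0|+C|t-t_0|^k.$$
Gronwall's inequality gives $\lambda-\lambda^0=O(|t-t_0|^{k+1})$. So $t_0$ is an isolated zero of $h_1(\lambda)$.

Consequently, on an interior stop $h_1$ is nonpositive, vanishes at both ends and is not identically zero. It cannot be a concave function of $y$. Together with (3.2), this proves the next proposition.

**Proposition 2.** *For every $s$, a normal trajectory on $G_s$ has a continuous control and finitely many stops on $[0,T]$. For $s\le4$, each of its interior stops contains a point where $Q_y<0$.*

For $s=2$ the polynomial $Q$ is constant, so Propositions 1 and 2 give $N(2)=0$.

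## 4. Groups of step three and four

### 4.1. Second variation

Let $s\in\{3,4\}$, and consider a normal optimal trajectory with at least three interior stops. Let $V$ be the linear space of Lipschitz maps $\xi:[0,T]\to\mathbb R^2$ that vanish at $0$ and $T$ and satisfy $|\dot\xi_1|\le Cu_1$ for some $C$. For small $\xi$ in a finite-dimensional subspace of $V$, the curve $\gamma+\xi$ has nondecreasing abscissa. It is admissible after parametrization by arc length, and its length and moments depend smoothly on $\xi$.

Write $a\times b=a_1b_2-a_2b_1$ and $h=(h_1,h_2)$. By (3.1), the first variation of the functional $\operatorname{length}+\int P\,dx$ is
$$\int_0^T\big(u\cdot\dot\xi+Q\,(u\times\xi)\big)\,dt=\int_0^T(u-h)\cdot\dot\xi\,dt=0.$$
The last equality holds because $u_2=h_2$, and $u_1\ne h_1$ only where $u_1=0$. The second variation is the symmetric form

$$I(\xi,\zeta)=\int_0^T\Big((u\times\dot\xi)(u\times\dot\zeta)+(\nabla Q\cdot\xi)(u\times\zeta)+Q\,(\dot\xi\times\zeta)\Big)dt.\tag{4.1}$$

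We write $I(\xi)=I(\xi,\xi)$. For a constant vector $e$ and a scalar function $\chi$,

$$I(\chi e)=\int_0^T\Big(\dot\chi^2(u\times e)^2+\chi^2\,\partial_eQ\,(u\times e)\Big)dt.\tag{4.2}$$

**Lemma 4.1.** *There are no $m+1$ elements of $V$ with disjoint supports on each of which $I$ is negative.*

*Proof.* We first show that the differential of the moments maps $V$ onto $\mathbb R^m$. If it does not, vertical variations yield a nonzero polynomial $S$ of degree at most 2 such that $S(\gamma)=0$ wherever $u_1>0$. The curve $\gamma$ is $C^1$ and has a vertical tangent at the ends of an interior stop. Hence $S=S_y=0$ at both ends, and $S$ vanishes on the whole vertical line. Three such lines force $S=0$, a contradiction.

Suppose that the $m+1$ variations exist. Then $I$ is negative definite on their span. Enlarge this span to a finite-dimensional space on which the differential of the moments is onto. In that space $\xi=0$ minimizes length locally under $m$ regular constraints, with Lagrange multiplier $P$. Therefore $I\ge0$ on a subspace of codimension $m$. This subspace meets the span nontrivially, which is impossible. ∎

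Call the interval between two consecutive interior stops a *run*. Take $e=(0,1)$. Let $\chi$ equal 1 on a run and fall to 0 within the nearest third of each adjacent stop. Then (4.2) gives
$$I(\chi e)=\int_{\text{run}}Q_y\,dx.\tag{4.3}$$

### 4.2. Case $Q_{yy}=0$

Here $Q_y$ is an affine function of $x$ alone. By Proposition 2 it is negative at both ends of every run, so (4.3) is negative for every run. By Lemma 4.1 there are at most $m$ runs, and hence at most $m+1$ interior stops. For $s=3$ this is the only case, and the bound is 4.

### 4.3. Case $Q_{yy}\ne0$

Now (4.3) may be nonnegative, and a second direction is needed. Choose $e=(1,e_2)$ parallel to the level lines of the affine function $Q_y$, and put $\eta(t)=Q_y(\gamma(t))$. Then $u\times e=-\dot\eta/Q_{yy}$. Since $\partial_y\partial_eQ=0$, the function $k=-\partial_eQ/Q_{yy}$ is affine in $x$ and independent of $y$. Formula (4.2) becomes

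$$I(\chi e)=\int_0^T\Big(\frac{\dot\chi^2\dot\eta^2}{Q_{yy}^2}+k(x)\,\dot\eta\,\chi^2\Big)dt.\tag{4.4}$$

**Lemma 4.2.** *Consider three consecutive interior stops with abscissae $c_0<c_1<c_2$. Suppose that $k\equiv0$ or that $k$ has no zero in $(c_0,c_2)$. Then $I(\xi)<0$ for some $\xi\in V$ supported strictly between the midpoints of the outer stops.*

*Proof.* If (4.3) is negative for one of the two runs, we are done. Otherwise each run contains a point where $\eta\ge0$, while each of the three stops contains a point where $\eta<0$. On the stops $\dot\eta=\pm Q_{yy}\ne0$. Hence $\eta$ has a nonnegative local maximum inside each run, and $\dot\eta$ takes both signs between these two maxima.

Between the maxima choose a component $(t_a,t_b)$ of $\{\dot\eta\ne0\}$ on which $k\dot\eta\le0$. At $t_a$ and $t_b$ the vector $u$ is parallel to $e$, so $u_1>0$ there. Let $\chi_\delta$ equal 1 on $[t_a,t_b]$ and fall linearly to 0 on the two adjacent intervals of length $\delta$. For small $\delta$ we have $\chi_\delta e\in V$. Since $\dot\eta$ is Lipschitz and vanishes at $t_a$ and $t_b$, (4.4) gives
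$$I(\chi_\delta e)=\int_{t_a}^{t_b}k\dot\eta\,dt+O(\delta).$$
If $k\not\equiv0$, this is negative for small $\delta$.

Let $k\equiv0$, that is, $\partial_eQ\equiv0$. Then $I(\chi_\delta e)\to0$. Take $\zeta=(0,\omega)$, where $\omega$ is smooth, supported near $t_a$, and $\omega(t_a)=1$. By (4.1),
$$I(\chi_\delta e,\zeta)=\int_0^T\dot\chi_\delta\big((u\times e)\,u_1\dot\omega+Q\omega\big)dt\longrightarrow Q(\gamma(t_a)).$$
This limit is nonzero. Otherwise $Q$ would vanish on the line through $\gamma(t_a)$ parallel to $e$. By uniqueness for the normal system, $\gamma$ would follow this line and have no stops. Hence $I(\chi_\delta e+\varepsilon\zeta)<0$ if we first choose $\varepsilon$ small and of the appropriate sign, and then $\delta$ small. ∎

Suppose that there are 17 interior stops. The 16 runs between them form eight consecutive pairs. Since $k$ is affine, Lemma 4.2 applies to at least seven pairs. This contradicts Lemma 4.1 with $m=6$.

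### 4.4. An interior stop in step three

Minimize $T$ under the conditions
$$x(T)=\tfrac14,\qquad y(T)=0,\qquad \int y\,dx=0,\qquad\int y^2dx=\tfrac14.$$
They are satisfied by a curve with two horizontal segments at heights $1$ and $-1$, so a minimizer exists. It is optimal on $G_3$. The PMP gives (3.1) with $Q$ affine in $y$ and independent of $x$. Thus $h_1=F(y)$, where $\deg F\le2$.

The abnormal case would force $u_1\equiv0$, or force $y$ to be constant $dx$-almost everywhere. Both contradict the conditions, so the trajectory is normal. The function $y$ attains its maximum $a>0$ and its minimum $-b<0$ at interior times, and $a+b\ge1$. At these times $u_2=0$, so $F(a)=F(-b)=1$.

If there were no interior stop, we would have $F\ge0$ on $[-b,a]$. Let $r\in[-1,1]$ be an affine coordinate on this interval. Then $F=r^2+F|_{r=0}(1-r^2)\ge r^2$, and
$$\tfrac14=\int_0^Tu_1\,dt\ge\int_{-b}^aF\,dy\ge\frac{a+b}3\ge\tfrac13,$$
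a contradiction.

Together with Section 3 and Remark 1, this section proves the following theorem.

**Theorem 1.** *For a left-invariant problem (1.1) on a nilpotent Lie group of step at most 2, 3 or 4, every optimal trajectory has at most 0, 4 or 16 interior stops, respectively. On $G_3$ and $G_4$ there are optimal trajectories with an interior stop.*

## 5. Systems that are free up to step five

Let $X_1,X_2$ be smooth vector fields on a manifold, bracket-generating at the initial point $q_0$. Assume that they are *free up to step 5* at $q_0$. This means that their brackets of length at most 5 span a subspace of dimension $14=\dim G_5$ there.

We use the nilpotent approximation [14]. In privileged coordinates at $q_0$, with dilations $\delta_\varepsilon$, the fields $X_i^\varepsilon=\varepsilon(\delta_{1/\varepsilon})_*X_i$ converge to homogeneous polynomial fields $\hat X_i$, with all derivatives on compact sets. The fields $\hat X_i$ project to the 14 coordinates of weight at most 5. By the freeness assumption the projected system is the system on $G_5$. Trajectories of $X^\varepsilon$ of duration $T$ correspond to trajectories of $X$ of duration $\varepsilon T$.

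Fix $n\ge1$ and an integer $M$ with $M^2>96n^3$. We shall choose $K$ large and then $\varepsilon$ small. By (A), there is a smooth function $\Pi$ of the endpoint such that, along trajectories of $\hat X$,
$$\Pi=K\int(y^2-1)^2dx+M^3\int w^2dx+M^3(x(T)-2)^2.$$
All three terms are nonnegative, because $dx\ge0$.

Consider the square wave on which $y=1$ and $y=-1$ alternately over $2M$ intervals of length $1/M$. It has $T=4M+1$ and $0\le w\le1/M$. So $T+\Pi\le7M$ for this curve, whatever the value of $K$.

Now minimize $T+\Pi(q(T))$ over trajectories of $X^\varepsilon$ with $T\le8M$. Minimizers exist by Filippov's theorem. The trajectories of $X^\varepsilon$ and $\hat X$ with the same control differ by $o(1)$ as $\varepsilon\to0$, uniformly in the control. Hence for small $\varepsilon$ the control of any minimizer satisfies

$$0<T<8M,\qquad x(T)>1,\qquad\int w^2dx\le\frac8{M^2},\qquad\int(y^2-1)^2dx\le\frac{8M}K.\tag{5.1}$$

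**The curve crosses the axis at least $n$ times.** Divide $[0,1]$ into $n$ equal intervals, and regard $y$ as a function of $x$, defined almost everywhere. Suppose that $y\ge0$ almost everywhere on one of these intervals. There $|y-1|\le|y^2-1|$, so $w$ differs by at most $(8M/K)^{1/2}$ from an affine function of slope 1. The square of such a function has integral at least $1/(12n^3)>8/M^2$ over the interval. For large $K$ this contradicts (5.1). The case $y\le0$ is the same. Thus $y$ vanishes at $n$ times with distinct abscissae in $(0,1)$.

**Every crossing lies in a stop.** The endpoint is free and the bound on $T$ is inactive. So the PMP holds with $H=1$ and $\lambda(T)=-d\Pi$. For the system $\hat X$ with the same control, this terminal condition and the adjoint equation give
$$\hat h_1=p_x+p_wy-M^3w^2-K(y^2-1)^2,\qquad p_x=\text{const},\quad p_w(t)=-2M^3\int_t^Tw\,dx.$$
By continuous dependence, $h_1=\hat h_1+o(1)$ uniformly. Since $T<8M$, for small $\varepsilon$ we get
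$$\big|h_1+K(y^2-1)^2-p_x\big|\le C,$$
where $C$ depends only on $M$. By (5.1), $K(y^2-1)^2\le8M$ at some time. Since $h_1\le1$, it follows that $p_x\le1+8M+C$. If $K>1+8M+2C$, then $h_1<0$ whenever $y=0$. So $u_1=0$ near each crossing, and the minimizer has at least $n$ interior stops.

Finally, a minimizer is time-optimal for its own endpoint, and every time-optimal trajectory with that endpoint is again a minimizer. We have proved the following theorem.

**Theorem 2.** *Let smooth fields $X_1,X_2$ be bracket-generating and free up to step 5 at $q_0$. For every $n$ and every $\tau>0$ there is a point $q_1$, attainable from $q_0$ in time less than $\tau$, such that every optimal trajectory of (1.1) from $q_0$ to $q_1$ has at least $n$ interior stops. In particular, $N(s)=\infty$ for $s\ge5$.*

**Remark 2.** The systems on $G_s$ are not controllable, since $x$ cannot decrease. Theorem 2 also covers completely controllable systems on motion groups, namely those given by a generic pair of left-invariant fields on $\mathrm{SE}(d)$ with $d\ge126$.

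Indeed, the Lie algebra of $G_5$ acts faithfully on the truncated tensor algebra of dimension 63, and $\mathfrak{gl}(63,\mathbb C)\subset\mathfrak{so}(d,\mathbb C)$. Freeness up to step 5 is a Zariski open condition, so it holds for a generic real pair. The rotational parts of a generic pair generate $\mathfrak{so}(d)$ [15]. A proper subalgebra of $\mathfrak{se}(d)$ that projects onto $\mathfrak{so}(d)$ fixes a point of $\mathbb R^d$, whereas a generic pair has no common fixed point. So the pair generates $\mathfrak{se}(d)$. By [16], every invariant family of fields on $\mathrm{SE}(d)$ that generates the Lie algebra is completely controllable.

## 6. Infinitely many stops in step six

**Theorem 3.** *For every $s\ge6$ there is a point of $G_s$ that is reached by exactly one optimal trajectory of (1.1), and this trajectory has infinitely many interior stops. It is strictly abnormal.*

By Remark 1 it suffices to take $s=6$. We construct a functional that depends only on the endpoint, and then a curve with infinitely many vertical segments that minimizes it.

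Along an admissible curve, regard $v,w,y$ as functions of $x$. Then $v'=w$, and $w'=y$ almost everywhere. Put
$$g=y^2-8x^2y-32x^4-x^2-4xw+5v,\qquad z=v-cx^4,\qquad c=\frac{1376}7,$$
$$J=\int(g^2+35z^2)\,dx.$$

**Lemma 6.1.** *The value of $J$ is determined by the endpoint in $G_6$.*

*Proof.* Let $A=4xw-5v$, which has weight 3. Expanding the square gives
$$\begin{aligned}g^2={}&\big[y^4-16x^2y^3-2(x^2+A)y^2+16x^4y+2x^2A\big]+(32x^4+x^2)^2\\&+\big[16x^2Ay+A^2\big]+\big[512x^6y+64x^4A\big].\end{aligned}$$
The first bracket has weight at most 5, so (A) applies to it. The next term depends only on $x$. For the last two brackets, differentiation verifies that
$$16x^2Ay+A^2=(32x^3w^2-80x^2vw+60xv^2)'-35v^2,$$
$$512x^6y+64x^4A=(512x^6w-2816x^5v)'+13760\,x^4v.$$
Since $70c=13760$, adding $35z^2$ cancels the terms $-35v^2$ and $13760\,x^4v$ and leaves a function of $x$. The total derivatives integrate to functions of the terminal values of $x,w,v$. ∎

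Put $r=y-4x^2$, $b_1=12c-4$ and $b_2=48+11c$. Then
$$z''=r-b_1x^2,\qquad g=r^2-x^2-b_2x^4-4xz'+5z.\tag{6.1}$$
The Euler–Lagrange equation of $J$ can be written as
$$\psi=4rg,\qquad\psi'=\varphi-8xg,\qquad\varphi'=-70z-10g.\tag{6.2}$$

**Lemma 6.2.** *There are points $x_0>x_1>\dots>0$ with $x_{k+1}\le\frac34x_k$, and a solution of (6.1), (6.2) on the intervals $(x_{k+1},x_k)$, with the following properties:*

1. *$z,z',\psi,\varphi$ extend to Lipschitz functions on $[0,x_0]$ that vanish at $0$;*
2. *$g\ge0$;*
3. *$r=O(x)$, the derivative $r'$ is bounded uniformly on these intervals, and $r$ has a nonzero jump at every $x_k$ with $k\ge1$.*

*Proof.* We build the solution from arcs on which $r$ has a fixed sign $\sigma=\pm1$ and at whose ends $\psi=0$. For an arc starting at $x=\rho$, put
$$x=\rho X,\quad r=\sigma\rho R,\quad z=\sigma\rho^3Z,\quad\psi=70\sigma\rho^5\Psi,\quad\varphi=70\sigma\rho^4\Phi.$$
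Then $g=35\rho^4\Psi/(2R)$. With primes now denoting $d/dX$, the system becomes

$$\begin{gathered}Z''=R-\sigma\rho\,b_1X^2,\qquad\Psi'=\Phi-\frac{2\sigma\rho X\Psi}{R},\qquad\Phi'=-Z-\frac{5\sigma\rho\Psi}{2R},\\ R^2=X^2+\sigma\rho(4XZ'-5Z)+\rho^2\Big(b_2X^4+\frac{35\Psi}{2R}\Big).\end{gathered}\tag{6.3}$$

On compact sets with $X>0$ and for small $\rho$, the last equation has an analytic solution $R=X+O(\rho)$. Thus (6.3) is a regular perturbation of the system $Z''=X$, $\Psi''=-Z$.

At $X=1$ take the initial data $(Z,Z',\Psi,\Phi)=(-\alpha,-\beta,0,\kappa)$, where
$$(\alpha,\beta,\kappa)\in\mathcal B=\big[0,\tfrac16\big]\times\big[\tfrac1{10},\tfrac12\big]\times\big[10^{-5},\tfrac1{24}\big].$$
End the arc at the next zero $X=1+t$ of $\Psi$. The following arc has parameters $\rho(1+t)$ and $-\sigma$. Continuity of $z,z',\varphi$ gives its data:
$$(\bar\alpha,\bar\beta,\bar\kappa)=\Big(\frac{Z}{(1+t)^3},\ \frac{Z'}{(1+t)^2},\ \frac{-\Phi}{(1+t)^4}\Big).$$

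We show that for $\rho=0$ this map takes $\mathcal B$ into its interior. In this case $\Phi=\Psi'$, and at $X=1+t$
$$Z=-\alpha-\beta t+\frac{t^2}2+\frac{t^3}6,\qquad\Psi=\kappa t+\frac{\alpha t^2}2+\frac{\beta t^3}6-\frac{t^4}{24}-\frac{t^5}{120}.$$
The function $\Psi/t^4$ decreases from $+\infty$ with derivative less than $-1/120$. So $\Psi$ has exactly one positive zero $t$, and this zero is simple. The equation $\Psi=0$ implies
$$\alpha+\beta t<\frac{t^2}4+\frac{t^3}{20}.$$
Since $\beta\ge1/10$, this gives $t>1/3$. At the zero we therefore have
$$0<Z<\frac{(1+t)^3}6,\qquad\frac9{20}\,t(1+t)<Z'<\frac{(1+t)^2}2,\qquad\frac{t^4}{120}<-\Psi'<\frac{(1+t)^4}{24}.$$
As $t/(1+t)>1/4$, we get $\bar\beta>9/80>1/10$ and $\bar\kappa>1/30720>10^{-5}$. The other four inequalities defining the interior of $\mathcal B$ are immediate.

The box is compact, and the zeros of $\Psi$ at both ends of the arc are simple. Hence there are $\rho_0>0$ and $C$ such that, for $\rho\le\rho_0$ and both signs $\sigma$, the map is defined, is continuous and takes $\mathcal B$ into itself, with $4/3\le1+t\le C$. Along each arc $\Psi\ge0$ and $R>0$, so $g\ge0$.

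Start from a very small $\rho$ and iterate until $\rho$ first exceeds $\rho_0$. This produces arbitrarily long orbits. For each $k$, the state $(\rho,\sigma,\alpha,\beta,\kappa)$ that occurs $k$ steps before the end lies in a compact set, with $C^{-k}\rho_0\le\rho\le C\rho_0$. A diagonal subsequence yields an infinite backward orbit. Its values of $\rho$ are the points $x_k$.

The scaled variables and their derivatives are uniformly bounded on the arcs, and $\sigma$ alternates. This gives properties 1 and 3. ∎

*Proof of Theorem 3.* Let $\gamma$ be the graph of $y=r+4x^2$ from $(0,0)$ to $(x_0,y(x_0-))$, completed by vertical segments at the points $x_k$, $k\ge1$. Its arcs have bounded slope, and its vertical segments have lengths $O(x_k)$. So $\gamma$ has finite length and defines an admissible trajectory with infinitely many interior stops. By (6.1) and property 1, the function $v-cx^4$ of this curve is the function $z$ of Lemma 6.2. Let $q_1\in G_6$ be its endpoint.

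Let $\tilde\gamma$ be the projection of any optimal trajectory to $q_1$, and put $f=\tilde z-z$. The two curves have the same terminal values of $x,w,v$, so $f=f'=0$ at $0$ and at $x_0$. By (6.1),
$$\tilde g-g=2rf''+(f'')^2-4xf'+5f.$$
Consequently,
$$\begin{aligned}\tilde J-J={}&\int_0^{x_0}\big(\psi f''-8xgf'+(10g+70z)f\big)\,dx\\&+\int_0^{x_0}\big((\tilde g-g)^2+2g(f'')^2+35f^2\big)\,dx.\end{aligned}$$
The first integral vanishes by (6.2) after integration by parts. Every term in the second is nonnegative. Since $\tilde J=J$ by Lemma 6.1, we conclude that $f=0$.

Thus $\tilde y=y$ for almost every $x$. The curve $\tilde\gamma$ therefore enters and leaves each vertical line at the same points as $\gamma$. Being optimal, it moves monotonically during each stop and has unit speed. Hence $\tilde\gamma=\gamma$.

Finally, $u_1$ vanishes on the stops and is bounded away from zero on the arcs. The control is discontinuous, so by Proposition 2 the trajectory is not normal. ∎

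**Remark 3.** The proof uses only the terminal values of $x,y,w,v$ and $J$. The same curve is therefore the unique optimal trajectory to its endpoint for the polynomial system on $\mathbb R^5$ with
$$X_1=\partial_x+y\,\partial_w+w\,\partial_v+(g^2+35z^2)\,\partial_J,\qquad X_2=\partial_y.$$

## Conclusion

The absence of interior stops, established in [1, 2] on the group of motions of the plane, has been tested on other systems with control in a half-disc. The main results are as follows.

- On $G_s$, $s\ge2$, all optimal trajectories are free of interior stops if and only if $s=2$ (Theorem 1).
- The number of interior stops on $G_s$ is uniformly bounded if and only if $s\le4$, and it is then at most 16 (Theorems 1 and 2).
- No uniform bound holds, even for short times, for any bracket-generating system that is free up to step 5 at the initial point. This includes completely controllable systems on motion groups of large dimension (Theorem 2 and Remark 2).
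- For $s\ge6$ a unique optimal trajectory can have infinitely many stops (Theorem 3).

The constants 4 and 16 are not claimed to be sharp. The least step in which a single optimal trajectory can stop infinitely often is 5 or 6, and we have not determined which. By Proposition 2, an example in step 5 would have to be strictly abnormal.
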